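# A Sharp Trade-off between Iterations and Stored Maximizers in Strongly Convex Continuous Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the exchange algorithm for continuous minimax, which minimizes over at most $N$ stored maximizers and then adds a maximizer at the new point. The objective is $\sigma$-strongly convex in $n\ge2$ minimizing variables and its gradient is bounded by $G$. No bound is imposed on second derivatives. Let $\kappa=G^2/(\sigma\epsilon)$ be large and let $N\ge n+2$. We show that, with the best rule for discarding maximizers, the worst-case number of iterations needed for accuracy $\epsilon$ is $\kappa^{\gamma}+\kappa N^{1-1/\gamma}$, up to factors depending only on $n$. Here $\gamma=1-2^{-(n-1)/2}$ for odd $n$ and $\gamma=1-3\cdot2^{-(n+2)/2}$ for even $n$. The upper bound is attained by a simple purging rule. For each $\epsilon$ and $N$, the lower bound holds on a single smooth problem for all choices of the older maximizers to be discarded, even choices made with full knowledge of the problem.

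**Keywords** Worst case analysis · Continuous minimax algorithms · Semi-infinite programming · Constraint dropping · Lower bounds

## 1 Formulation of the Problem

Rustem, Žaković and Parpas [1] analyze an interior point algorithm for continuous minimax. When its descent steps make no progress, the algorithm falls back on a semi-infinite programming step, which solves a discrete minimax problem and computes a new maximizer. Three views on how many maximizers are needed appear in [1]. Step 2(a)(ii) uses only the stored points that are maximizers at the current iterate. The convergence argument for this step uses all the maximizers found so far. The analysis of the descent steps assumes that at most $n+1$ are identified, which is the number given by Carathéodory's theorem. No rate is obtained there. In this paper we determine the worst-case rate of the semi-infinite programming steps on strongly convex problems, as a function of the number of maximizers retained.

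We consider the problem

$$\Phi_*=\min_{x\in X}\Phi(x),\qquad \Phi(x)=\max_{y\in Y}f(x,y).\tag{1}$$

Here $X\subset\mathbb R^n$ is compact and convex, $n\ge 2$, $Y$ is compact, and $f$ is continuous, and differentiable in $x$. We assume that, for all $x,x'\in X$ and $y\in Y$,

$$f(x',y)\ge f(x,y)+\nabla_xf(x,y)^t(x'-x)+\frac\sigma2\|x'-x\|^2,\qquad\|\nabla_xf(x,y)\|\le G.\tag{2}$$

The feasible set of [1] is covered when it is bounded and its equality constraints are affine; $n$ is then its dimension. For a tolerance $\epsilon>0$, put

$$\kappa=\frac{G^2}{\sigma\epsilon},\qquad d=n-1,\qquad m=\lfloor d/2\rfloor,\qquad\gamma=1-\frac{4+2m-d}{2^{m+2}}.\tag{3}$$

Repeating the semi-infinite programming step gives the exchange algorithm of Blankenship and Falk [2], a relative of Kelley's method [3] with nonlinear cuts. Conditions under which such methods converge when constraints are dropped are classical [4–6]. Mutapcic and Boyd [7] bound the number of iterations without dropping by $O(\epsilon^{-n})$, using a packing of balls. For a strongly convex objective and linear constraints, Oustry and Cerulli [8] prove a bound $O(1/\epsilon)$, which is the same whether or not inactive constraints are dropped. Under (2), the usual comparison of consecutive iterates likewise gives $O(\kappa)$. For certain polyhedral problems, $n+1$ cuts give a linear rate that depends on the polytope [9]. A well-known example of Nemirovski [10, Chap. XV] makes Kelley's method visit many separated points of a sphere, but its objective is not strongly convex.

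Our contribution is to show that, for large $\kappa$ and storage for $N\ge n+2$ maximizers, the worst-case number of iterations under the best dropping rule has the order

$$\kappa^\gamma+\kappa N^{1-1/\gamma}.\tag{4}$$

The second term is read as zero when $N=\infty$. Thus retaining every maximizer improves the exponent of the bound $O(\kappa)$ in each fixed dimension. On the other hand, no rule with fixed storage improves it, even in the plane. The first values of the exponents are given in Table 1.

**Table 1** The exponents in (4)

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\gamma$ | $1/4$ | $1/2$ | $5/8$ | $3/4$ | $13/16$ | $7/8$ |
| $1-1/\gamma$ | $-3$ | $-1$ | $-3/5$ | $-1/3$ | $-3/13$ | $-1/7$ |

The exponent $\gamma$ comes from two restrictions on the iterates. Exact maximization places iterates with similar values of $\Phi$ nearly in convex position. Strong convexity places them on a path that is Hölder continuous of order $1/2$ when parametrized by the value of the discrete problem. The first restriction alone leads to the counting argument of Dudley [11] and Bronshtein and Ivanov [12] and to the exponent $(n-1)/4$, which equals $\gamma$ only for $n\le3$. To combine the two, we use a local version of that argument which is sensitive to the shapes of the caps, and apply it at several scales. Related ideas are the use of polarity to count caps of a given volume [13] and Minty's parametrization of a monotone graph [14].

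The lower bounds concern the exchange algorithm. They do not cover interleaved interior point steps. Nor are they bounds for arbitrary algorithms, since central cutting methods have logarithmic complexity in fixed dimension [15]. The examples are infinitely differentiable, but they depend on $\epsilon$ and $N$, and their second derivatives are not bounded uniformly in $\epsilon$. Theorem 2.2(ii) states what we obtain when a bound on second derivatives is prescribed.

Let $\hat Y(x)=\{y\in Y\mid f(x,y)=\Phi(x)\}$. The algorithm with storage $N\in\{1,2,\dots,\infty\}$ is as follows.

**Exchange Algorithm**

Step 0: *Initialization.* Given $x_0\in X$, choose $y_0\in\hat Y(x_0)$. Set $Y_0=\{y_0\}$ and $k=1$.

Step 1: *Discrete minimax problem.* Compute
$$x_k=\arg\min_{x\in X}\max_{y\in Y_{k-1}}f(x,y),\qquad v_k=\max_{y\in Y_{k-1}}f(x_k,y).$$

Step 2: *New maximizer.* Choose $y_k\in\hat Y(x_k)$. If $\Phi(x_k)-v_k\le\epsilon$, stop.

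Step 3: *Storage.* Choose $Y_k$ such that
$$y_k\in Y_k\subset Y_{k-1}\cup\{y_k\},\qquad|Y_k|\le N.$$
Set $k=k+1$ and go to Step 1.

Any sequence generated in this way is called a *run*. Since $v_k\le\Phi_*\le\Phi(x_k)$, a run can stop only at an $\epsilon$-optimal point.

By the optimality condition in Step 1, some convex combination $g$ of the active gradients satisfies $g^t(x-x_k)\ge0$ on $X$. Carathéodory's theorem and (2) therefore give a set $B_k\subset Y_{k-1}$ with $|B_k|\le n+1$ and

$$\max_{y\in B_k}f(x,y)\ge v_k+\frac\sigma2\|x-x_k\|^2,\qquad x\in X.\tag{5}$$

For $N\ge n+2$, the *purging rule* takes $Y_k=Y_{k-1}\cup\{y_k\}$ if $|Y_{k-1}|<N$. Otherwise it takes $Y_k=B_k\cup\{y_k\}$, and we say that a purge occurs at iteration $k$.

## 2 Complexity Results

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. We first prove a counting result for convex functions of $d$ variables and deduce the upper bound. We then construct the examples.

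Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, with conjugate $\varphi^*$, and define

$$D(z,a)=\varphi(z)+\varphi^*(a)-a^tz\ge0.$$

This function is convex in $a$ and vanishes exactly when $a\in\partial\varphi(z)$. The domain of $\varphi^*$ lies in the unit ball $\mathbb B$. For $a,a'$ in this domain,

$$D(z,a')+D(z',a)=D(z,a)+D(z',a')+(a-a')^t(z-z').\tag{6}$$

We consider pairs $(z_i,a_i)$, $i=1,\dots,M$, such that

$$D(z_i,a_i)\le1\quad\text{for all }i,\qquad D(z_j,a_i)>74d\quad\text{for }i<j.\tag{7}$$

**Lemma 2.1** *Let (7) hold. There exist numbers $\omega_{il}\in[0,1]$, $1\le i\le M$, $1\le l\le d$, with the following property. For every $\rho>0$ and every index set $I$ such that $\{z_i\mid i\in I\}$ has diameter at most $\rho$,*

$$\sum_{i\in I}\prod_{l=1}^d\Big(\omega_{il}+\min\Big\{1,\frac1{\rho\,\omega_{il}}\Big\}\Big)\le C,\tag{8}$$

*where $1/0=\infty$.*

*Proof* The set $S_i=\{a\mid D(z_i,a)\le1\}$ is a compact convex subset of $\mathbb B$ containing $a_i$. By John's theorem [16], applied in its affine hull, there are a point $o_i$ and a symmetric positive semidefinite matrix $E_i$ such that

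$$o_i+E_i\mathbb B\subset S_i\subset o_i+dE_i\mathbb B.$$

Let $\omega_{il}$ be the eigenvalues of $E_i$, and put $U_i=\{u\mid\|E_iu\|\le1/(4d)\}$. Then $|(a-a')^tu|\le1/2$ for $a,a'\in S_i$ and $u\in U_i$. We first show that

$$D(z_i+u,a)\le3,\qquad u\in U_i,\ a\in S_i.\tag{9}$$

Take $a^0\in\partial\varphi(z_i)$ and $a^1\in\partial\varphi(z_i+u)$, and let $\theta=(a^1-a^0)^tu$. By (6),
$$D(z_i,a^1)+D(z_i+u,a^0)=\theta.$$
If $\theta>1$, convexity shows that $a'=a^0+(a^1-a^0)/\theta$ belongs to $S_i$. This is impossible, because $(a'-a^0)^tu=1$. Hence $D(z_i+u,a^0)\le1$. A second use of (6) gives
$$D(z_i+u,a)=D(z_i,a)+D(z_i+u,a^0)-(a-a^0)^tu\le3.$$

Next, we show that the sets

$$Z_i=z_i+\big(\tfrac12U_i\cap\rho\mathbb B\big)+\rho\big(o_i+\tfrac12E_i\mathbb B\big)$$

are pairwise disjoint. Suppose that $i<j$ and that a common point has the corresponding representations
$$z_i+u_i+\rho q_i=z_j+u_j+\rho q_j.$$
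Then $(q_i-q_j)^t(z_i+u_i-z_j-u_j)\le0$. By (6) and (9), $D(z_j+u_j,q_i)\le6$.

Since $a_i-q_i\in2dE_i\mathbb B$, the point $q'=q_i-(a_i-q_i)/(4d)$ belongs to $S_i$. The function $a\mapsto D(z_j+u_j,a)-D(z_i,a)$ is affine on $S_i$. It is at most $6$ at $q_i$ and at least $-1$ at $q'$. Its value at $a_i=q_i+4d(q_i-q')$ is therefore at most $6+28d$. Thus
$$D(z_j+u_j,a_i)\le7+28d.$$

The function $z\mapsto D(z,a_i)-D(z,a_j)$ is also affine. It is at most $7+28d$ at $z_j+u_j$ and, by (9), at least $-3$ at $z_j+2u_j$. Its value at $z_j$ is therefore at most $17+56d$. Hence $D(z_j,a_i)\le18+56d\le74d$, which contradicts (7).

In an orthonormal eigenbasis of $E_i$, the set $Z_i$ contains a box with half-sides

$$\frac1{8d^{3/2}}\big(\min\{\rho,1/\omega_{il}\}+\rho\,\omega_{il}\big),\qquad l=1,\dots,d.$$

Moreover, $Z_i\subset z_i+2\rho\mathbb B$. The sets $Z_i$, $i\in I$, thus lie in one ball of radius $3\rho$. Comparing volumes gives (8). □

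The numbers $\omega_{il}$ do not depend on $\rho$. The next lemma exploits this by showing that each point makes a large contribution to (8) at one of $m+1$ fixed scales.

**Lemma 2.2** *Let (7) hold. Suppose that $t_1,\dots,t_M$ lie in an interval of length $R^2$, where $R\ge1$, and that $\|z_i-z_j\|^2\le|t_i-t_j|$ for all $i,j$. Then $M\le CR^{2\gamma}$.*

*Proof* Replacing $R$ by $2R$, we may assume that $R>1$. Write $\omega_{il}=R^{-\alpha_{il}}$ with $\alpha_{il}\in[0,\infty]$, and define
$$h(\alpha,\tau)=\min\{\alpha,\max\{\tau-\alpha,0\}\}.$$
Let $\rho=R^\tau$, $0\le\tau\le1$. The factor with indices $i,l$ in (8) is at least $R^{-h(\alpha_{il},\tau)}$. The $t_i$ are covered by at most $2R^2/\rho^2$ intervals of length $\rho^2$, and Lemma 2.1 applies to each of them. Hence

$$\sum_{i=1}^MR^{\,2\tau-\sum_lh(\alpha_{il},\tau)}\le CR^2.\tag{10}$$

Take $\tau_j=2^{-j}$, $0\le j\le m$, with weights $\mu_0=2$ and $\mu_j=2^j$ for $j\ge1$. Then $\mu_0+\dots+\mu_j=2^{j+1}$ and $\sum_j\mu_j\tau_j=m+2$. We claim that

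$$\sum_{j=0}^m\mu_jh(\alpha,\tau_j)\le1,\qquad\alpha\in[0,\infty].\tag{11}$$

The left side vanishes at $\alpha=0$ and for $\alpha\ge1$. On $[0,1]$ it is continuous and piecewise linear, with interior breakpoints among $2^{-q}$, $1\le q\le m+1$. At $\alpha=2^{-q}$, we have $h(\alpha,\tau_j)=2^{-q}$ for $j<q$ and $h(\alpha,\tau_j)=0$ for $j\ge q$. The sum is then equal to one, which proves (11).

It follows that, for each $i$,

$$\max_{0\le j\le m}\Big\{2\tau_j-\sum_lh(\alpha_{il},\tau_j)\Big\}\ge\frac{2(m+2)-d}{2^{m+1}}=2-2\gamma.$$

Adding the inequalities (10) for $\tau_0,\dots,\tau_m$ gives $MR^{2-2\gamma}\le CR^2$. □

We can now bound the number of iterations.

**Theorem 2.1** *Assume (2), and let $n\ge2$, $\kappa\ge1$ and $n+2\le N\le\infty$. Every run that uses the purging rule stops after at most $C(\kappa^\gamma+\kappa N^{1-1/\gamma})$ iterations.*

*Proof* Suppose that the test in Step 2 fails for $k=1,\dots,K$. Divide these indices into consecutive blocks, starting a new block at each purge. Every block except the last has at least $N-n-1\ge N/(n+2)$ elements. The number $\nu$ of blocks therefore satisfies
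$$\nu\le1+(n+2)K/N.$$

Put $g_i=\nabla_xf(x_i,y_i)$ and $\ell_i(x)=\Phi(x_i)+g_i^t(x-x_i)$. Then $\ell_i\le f(\cdot,y_i)\le\Phi$ on $X$. If $J=\{k',\dots,k''-1\}$ is a block and $k'\le i<j\le k''$, then $Y_{j-1}\supset B_i\cup\{y_i\}$. Using (5), we obtain

$$v_j-v_i\ge\frac\sigma2\|x_j-x_i\|^2,\qquad\ell_i(x_j)\le v_j.\tag{12}$$

In particular, $\{v_k\}$ is nondecreasing.

By (2), the diameter of $X$ is at most $2G/\sigma$. The function $\Phi-f(\cdot,y_{k-1})$ is $2G$-Lipschitz and vanishes at $x_{k-1}$, so $\Phi(x_k)-v_k\le4\kappa\epsilon$. Consequently, at most $\log_2(8\kappa)$ of the sets

$$I_\lambda=\{1\le k\le K\mid\lambda<\Phi(x_k)-v_k\le2\lambda\},\qquad\lambda=\epsilon,2\epsilon,4\epsilon,\dots,$$

are nonempty. For $k\in I_\lambda$,

$$\Phi_*-2\lambda\le v_k\le v_{k+1}\le\Phi_*\le\Phi(x_k)\le\Phi_*+2\lambda.\tag{13}$$

At most four indices in $I_\lambda$ satisfy $v_{k+1}-v_k\ge\lambda/2$. Call the others *regular*. For a regular index, (12) gives $\|g_k\|\,\|x_{k+1}-x_k\|>\lambda/2$. Hence $g_k\ne0$ and

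$$v_{k+1}-v_k\ge\frac{\sigma\lambda^2}{8\|g_k\|^2}.\tag{14}$$

Fix a block $J$, a value $\lambda$, and $\beta\in\{G,G/2,G/4,\dots\}$. Let $p_{J,\lambda}$ be the length of $[v_{k'},v_{k''}]\cap[\Phi_*-2\lambda,\Phi_*]$. Let $I$ be the set of regular indices in $J\cap I_\lambda$ with $\beta/2<\|g_k\|\le\beta$. We show that

$$|I|\le CP^\gamma,\qquad P=\frac{\beta^2p_{J,\lambda}}{\sigma\lambda^2}.\tag{15}$$

We may assume that $I$ is nonempty, and then $P\ge1/8$ by (14). Put $\Lambda=74d+2$. By (13), $I$ can be divided into at most $C$ classes, in each of which:

- the values $\Phi(x_i)$ lie in one interval $[\bar v-\lambda/(3\Lambda),\bar v]$;
- the vectors $g_i$ make an angle of at most $\pi/4$ with one fixed direction.

Consider one class. Choose orthonormal coordinates $x=(z,\zeta)\in\mathbb R^d\times\mathbb R$ in which the fixed direction is $(0,-1)$. Then $g_i=b_i(a_i,-1)$ with $\|a_i\|\le1$ and $\beta/3\le b_i\le\beta$. We can write
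$$\bar v-\ell_i(z,\zeta)=b_i\big(\zeta-A_i(z)\big),$$
where $A_i$ is affine with gradient $a_i$. Set $\delta=\lambda/(\Lambda\beta)$. For indices in the class,

$$\zeta_j-A_i(z_j)\ge0,\qquad\zeta_j-A_j(z_j)\le\delta,\qquad\zeta_j-A_i(z_j)>\Lambda\delta\quad(i<j).$$

The first inequality follows from $\ell_i\le\Phi$, and the second from $\ell_j(x_j)=\Phi(x_j)$. The third follows from $\ell_i(x_j)\le v_j<\bar v-\lambda$.

Let $\varphi$ be the maximum of the $A_i$ over the class. Then $\zeta_j-\delta\le\varphi(z_j)\le\zeta_j$, and
$$D(z_i,a_i)\le\varphi(z_i)-A_i(z_i)\le\delta.$$
For $i<j$, the inequality $\varphi^*(a_i)\ge a_i^tz_i-\varphi(z_i)$ gives

$$D(z_j,a_i)\ge[\varphi(z_j)-A_i(z_j)]-[\varphi(z_i)-A_i(z_i)]>(\Lambda-2)\delta=74d\,\delta.$$

Thus (7) holds for the function $z\mapsto\varphi(\delta z)/\delta$ and the pairs $(z_i/\delta,a_i)$. By (12), Lemma 2.2 applies with $t_i=2v_i/(\sigma\delta^2)$ and $R^2=2\Lambda^2P\ge1$. This proves (15).

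The sum of (15) over $\beta$ is geometric. Since $\sum_Jp_{J,\lambda}\le2\lambda$, concavity gives $\sum_Jp_{J,\lambda}^\gamma\le\nu^{1-\gamma}(2\lambda)^\gamma$. The remaining sum over $\lambda$ is again geometric, so

$$K\le4\log_2(8\kappa)+C\nu^{1-\gamma}\kappa^\gamma\le C(1+K/N)^{1-\gamma}\kappa^\gamma.$$

If $K\le N$, this yields $K\le C\kappa^\gamma$. Otherwise it yields $K\le C\kappa N^{1-1/\gamma}$. □

**Remark 2.1** For $N=\infty$, the proof remains valid if finitely many further points are added to the stored set before each iteration. It therefore applies, under (2), to the algorithm of [1] when its discrete problem is posed on all the stored maximizers. The test in Step 2 is then passed within $C\kappa^\gamma$ semi-infinite programming steps, whatever the intervening interior point steps do.

We turn to the lower bound. The next lemma provides a configuration for which the exponent in Lemma 2.2 is attained. Each of its scales uses two new coordinates, except possibly the last.

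**Lemma 2.3** *For every $R\ge1$ there exist a finite set $Q\subset\mathbb Z^d$ containing $0$, a diagonal matrix $\Gamma$ with diagonal entries at least one, and a function $\theta:Q\to[0,CR^2]$ with $\theta(0)=0$, such that*

$$|Q|\ge2^{-d}R^{2\gamma},\qquad\|\Gamma^{-1}u\|\le\sqrt d,\qquad\|\Gamma(u-u')\|^2\le|\theta(u)-\theta(u')|\tag{16}$$

*for all $u,u'\in Q$.*

*Proof* Divide the coordinates into $m$ groups of two, followed by one group of one if $d$ is odd. For group $j=1,2,\dots$, let $M_j$ be the largest power of two not exceeding $R^{2^{-j}}$. Then $M_{j+1}^2\le M_j$. Let $Q$ be the grid in which each coordinate of group $j$ ranges over $\{0,\dots,M_j-1\}$, and let $\Gamma$ multiply that group by $M_j$. The second inequality in (16) is immediate. The first follows from

$$2\sum_{j=1}^m2^{-j}+(d-2m)2^{-m-1}=2\gamma.$$

Write $u^j$ for group $j$ of $u$. There is a function $h_j$ with values in $\{0,\dots,M_j^2-1\}$ such that
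$$\|u^j-u'^j\|^2\le32\,|h_j(u^j)-h_j(u'^j)|.$$
For a group of one, take $h_j(u^j)=M_ju^j$. For a group of two, number the square grid along Hilbert's curve [17]. In this numbering, consecutive points are at distance one, and each segment $\{q4^e,\dots,(q+1)4^e-1\}$ fills a square of $2^e\times2^e$ points. Two numbers whose difference lies in $(4^{e-1},4^e]$ belong to the same or to consecutive segments. The squared distance between their points is then at most $8\cdot4^e$, as required.

Define
$$\theta(u)=C_0\sum_j4^{-j}M_j^2h_j(u^j),\qquad C_0=2\cdot4^d(32+d),$$
where the numberings start at the origin. Then $\theta(0)=0$ and $\theta\le C_0M_1^4\le C_0R^2$.

Suppose that $u$ and $u'$ first differ in group $j$, and put $\Delta=|h_j(u^j)-h_j(u'^j)|\ge1$. Since $M_l^4\le M_j^2$ for $l>j$,

$$|\theta(u)-\theta(u')|\ge\tfrac23C_04^{-j}M_j^2\Delta,\qquad\|\Gamma(u-u')\|^2\le(32+d)M_j^2\Delta.$$

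This proves the last inequality in (16). □

We call the elements of $Q$ *cells* and lift them to a paraboloid in $\mathbb R^n$ by
$$T(\xi)=(\Gamma\xi,\|\xi\|^2).$$
We have $\|\xi\|^2-\|\xi'\|^2=(\Gamma^{-1}(\xi+\xi'))^t\,\Gamma(\xi-\xi')$. Hence, whenever $\xi$ and $\xi'$ are within distance one of $Q$,

$$\|T(\xi)-T(\xi')\|\le C\|\Gamma(\xi-\xi')\|.\tag{17}$$

It is convenient to construct the examples in a normalized form. For $H\ge1$, let $X_H$ be a regular simplex with center $0$ and inradius $\sqrt H$. Its circumradius is $n\sqrt H$. A *model of size $H$* is a finite family of at least two $C^\infty$ functions $f_w$ on $\mathbb R^n$ such that $f_w(x)-\|x\|^2$ is convex and $\|\nabla f_w\|\le CH$ on $X_H$. It defines problem (1) on $X_H$, with the index $w$ as the maximizing variable, and we use the tolerance $H$.

A point $x$ is *bad* if it has a unique maximizer and $\Phi(x)-\Phi_*$ exceeds the tolerance. A run cannot stop at a bad point. In the first model, each function directs the algorithm to the next cell.

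**Lemma 2.4** *For all sufficiently large $R$ there are a model of size $H\le CR^2$, with $\|\nabla^2f_w\|\le CH$, and a starting point such that, in every run with any storage, $x_k$ is bad for all $k\le cR^{2\gamma}$.*

*Proof* List the cells as $0=u_0,u_1,\dots,u_{M-1}$ in increasing order of $\theta$, and put $p_i=T(u_i)$. By (16) and (17), a constant multiple $t_i$ of $\theta(u_i)$ satisfies $\|p_i-p_j\|^2\le|t_i-t_j|$. Choose $1\le H\le CR^2$ with $t_i\le H$ for all $i$. Then $\|p_i\|^2\le H$.

The vectors $g_i=(2\Gamma^{-1}u_i,-1)$ have norm at most $C$, and
$$g_i^t(p_j-p_i)=-\|u_j-u_i\|^2\le-1,\qquad j\ne i.$$
Fix a convex $C^\infty$ function $\psi\ge0$, with bounded first and second derivatives, which vanishes on $(-\infty,0]$ and satisfies $\psi(1)=1$. Define

$$f_i(x)=t_{i+1}+\|x-p_{i+1}\|^2+8H\,\psi\big(1+g_i^t(x-p_i)\big),\qquad1\le i\le M-2.$$

These functions form a model with the stated bound on second derivatives. We have $f_j(p_j)\ge8H$ and $f_i(p_j)\le5H$ for $i\ne j$. Also $\Phi_*\le\Phi(0)\le2H$. Thus $p_j$ is bad, with maximizer $j$, for $1\le j\le M-2$.

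Furthermore, $f_j\ge t_{j+1}$ everywhere, while $f_i(p_{j+1})\le t_{j+1}$ for $i\le j$. The discrete problem on any subset of $\{1,\dots,j\}$ containing $j$ therefore has the solution $p_{j+1}$. Starting from $x_0=p_1$, every run visits $p_1,\dots,p_{M-2}$ in order. The result follows from (16). □

With limited storage, cells can be visited repeatedly. The difficulty is that the next cell must not be cut off by a stored function, while the problem has to be fixed before the stored sets are chosen. We shall arrange that the stored functions displace the solution of the discrete problem slightly. The displacement determines the next maximizer, which can thereby depend on what has been stored. We first describe how this information is used.

Fix positive integers $N$ and $S$, and put $K=SN$. Apply Lemma 2.3 with $R^2=CN^{1/\gamma}$, where $C$ is large enough that $|Q|\ge4N+2$. Set aside the cell $0$ and one further cell $u^\circ$. From the remaining cells choose two disjoint *banks* of $2N$ cells each. Number the cells of each bank from $1$ to $2N$.

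For $0\le s<S$, the indices $sN,\dots,sN+N-1$ form *sweep* $s$. In each sweep one bank is *working* and the other is *idle*, and the roles alternate from one sweep to the next.

A *word* is a sequence $w=(r_0,\dots,r_{k-1})$ of length $|w|=k\le K$, with letters in $\{0,\dots,2N\}$. The empty word is $\varnothing$, and $wr$ denotes $w$ followed by $r$. We write $w'\prec w$ if $w'$ is a proper prefix of $w$. For a word of length $k=sN+i<K$, where $0\le i<N$, we make the following definitions.

(i) List the cells of the working bank of sweep $s$ in increasing order of $\theta$. If $s\ge1$, omit those whose numbers occur among the $N$ letters of $w$ in sweep $s-1$. At least $N$ cells remain. The *target* $u(w)$ is the $(i+1)$th of them.

(ii) Each word $wr$ *covers* the cell $u(w)$. The empty word covers $u^\circ$.

(iii) For $w'\prec w$, put $\pi(w',w)=r$ if $w'$ covers cell number $r$ of the idle bank of sweep $s$ and $r\notin\{r_{sN},\dots,r_{k-1}\}$. In all other cases put $\pi(w',w)=0$.

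**Lemma 2.5** *Let $w_0=\varnothing$ and $Y_0=\{w_0\}$. Suppose that words and sets are generated successively by*

$$r_k=\max\big(\{0\}\cup\{\pi(w',w_k)\mid w'\in Y_k,\ w'\ne w_k\}\big),\qquad w_{k+1}=w_kr_k,\tag{18}$$

*and by any choices $w_{k+1}\in Y_{k+1}\subset Y_k\cup\{w_{k+1}\}$ with $|Y_{k+1}|\le N$. Then, for $k<K$, no element of $Y_k$ covers $u(w_k)$.*

*Proof* The targets within one sweep are distinct, and each word added during the sweep covers an earlier target of that sweep. It is therefore enough to show that $Y_{sN}$ covers no target of sweep $s$. This is clear for $s=0$.

Consider a sweep $s<S-1$. For $sN+1\le k\le sN+N$, let $n_k$ count the cells of its idle bank that are covered by $Y_k$ and whose numbers are not among $r_{sN},\dots,r_{k-1}$. For these $k$, the word $w_k$ covers a cell of the working bank. Hence $n_{sN+1}\le N-1$, and no new cell of the idle bank becomes covered.

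If $k<sN+N$ and $n_k>0$, then (18) selects the number of one of the counted cells. Thus $n_{k+1}\le\max\{n_k-1,0\}$, and $n_{sN+N}=0$. Every cell of this bank that is covered by $Y_{(s+1)N}$ is therefore omitted in (i) from the list for sweep $s+1$. □

The next lemma realizes the recursion (18) by a fixed family of smooth strongly convex functions.

**Lemma 2.6** *For all positive integers $N$ and $S$ there are a model of size $H\le CSN^{1/\gamma}$ and a starting point such that, in every run with storage $N$, the points $x_0,\dots,x_{SN}$ are bad.*

*Proof* We first choose the points. For each word with $|w|<K$, choose $\xi_w\in\mathbb R^d$ with
$$\|\Gamma(\xi_w-u(w))\|\le1/8,$$
in such a way that the $\xi_w$ are pairwise distinct. Let $\Theta=2\max_Q\theta$. If $|w|$ belongs to sweep $s$, put
$$t_w=C_1\big(s\Theta+\theta(u(w))\big).$$
By (16) and the ordering in (i), $w'\prec w$ implies
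$$t_w-t_{w'}\ge C_1\max\{1,\|\Gamma(u(w)-u(w'))\|^2\}.$$
By (17), we can fix $C_1$, depending only on $n$, so that

$$\big(\|T(\xi_w)-T(\xi_{w'})\|+2\big)^2<t_w-t_{w'},\qquad w'\prec w.\tag{19}$$

Choose $H\le CSN^{1/\gamma}$ so that all $t_w\le H$ and all the points $T(\xi_w)$ and $T(u^\circ)$ have norm at most $\sqrt H-2$. For $x=(z,\zeta)$ and $\xi\in\mathbb R^d$, define

$$\Pi(x)=\|x\|^2+64H\big(\|\Gamma^{-1}z\|^2-\zeta\big),\qquad\Pi_\xi(x)=\Pi(x)-64H\|\Gamma^{-1}z-\xi\|^2.$$

The function $\Pi_\xi(x)-\|x\|^2$ is affine, with gradient $64H(2\Gamma^{-1}\xi,-1)$.

On the segment $T(\xi_w)+(0,e)$, $|e|\le1$, we have $\Pi(x)=\|x\|^2-64He$. By the intermediate value theorem, the segment contains a point $o_w$ with $\Pi(o_w)=t_w$. In the same way, the corresponding segment through $T(u^\circ)$ contains a point $p_\varnothing$ with $\Pi(p_\varnothing)=0$.

Let $a_w=\nabla\Pi(o_w)$. Its first $d$ components form the nonzero vector $2(\Gamma+64H\Gamma^{-1})\xi_w$. For a small $\delta\in(0,1/(4N))$, to be fixed below, put

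$$p_{wr}=o_w-r\delta a_w,\qquad0\le r\le2N.$$

Every word $w$ now has a point $p_w=(z_w,\zeta_w)$, and we set $\eta_w=\Gamma^{-1}z_w$. For small $\delta>0$, the $\eta_w$ are pairwise distinct, and $\eta_w$ is within $1/4$ of the cell covered by $w$. Moreover, $\|p_w\|^2\le H$ and $\Pi(p_w)>-H$.

Next, we define three kinds of *pieces*:

$$\begin{aligned}
F_w(x)&=t_w+\|x-o_w\|^2,&&|w|<K,\\
V_{w,r}(x)&=\Pi_{\xi_w}(x)+r\delta\|a_w\|^2,&&|w|<K,\ 1\le r\le2N,\\
W_w(x)&=\Pi_{\eta_w}(x)+8H,&&|w|\le K.
\end{aligned}$$

The piece $F_w$ directs the algorithm to the next target, $V_{w,r}$ produces the displacement, and $W_w$ makes $w$ the maximizer at $p_w$. The difference $\Pi_{\xi_w}-F_w$ is affine, vanishes at $o_w$ and has gradient $a_w$. Therefore

$$V_{w,r}(x)=F_w(x)+a_w^t(x-p_{wr}).\tag{20}$$

For each word $w'$, let $\tilde f_{w'}$ be the maximum of the following pieces:

- $W_{w'}$;
- $F_{w'}$, if $|w'|<K$;
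- $V_{w,\pi(w',w)}$, for all $w\succ w'$ with $|w|<K$ and $\pi(w',w)\ge1$.

We claim that, for sufficiently small $\delta$, these functions have four properties.

(a) If $|w|<K$, then $F_w$ is the only active piece of $\tilde f_w$ at each $p_{wr}$.

(b) Let $|w|<K$, and suppose that $w'\prec w$ does not cover $u(w)$ and that $\pi(w',w)\le r$. If $\pi(w',w)=r\ge1$, then $V_{w,r}$ is the only active piece of $\tilde f_{w'}$ at $p_{wr}$, and its value there is $F_w(p_{wr})$. Otherwise $\tilde f_{w'}(p_{wr})<F_w(p_{wr})$.

(c) For every word $w$, we have $\tilde f_w(p_w)>7H$, and $\tilde f_w(p_w)>\tilde f_{w'}(p_w)$ for all $w'\ne w$.

(d) For every word $w$, we have $\tilde f_w(0)<3H$.

To prove (a) and (b), first set $\delta=0$. Then $p_{wr}=o_w$ and $F_w(o_w)=t_w$. The following pieces are strictly smaller than $t_w$ at $o_w$:

- $F_{w'}$ for $w'\prec w$, by (19);
- $V_{w'',r'}$ for $w''\ne w$, whose value is $t_w-64H\|\xi_w-\xi_{w''}\|^2$;
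- $W_{w'}$ when $w'$ does not cover $u(w)$, whose value is at most $t_w+8H-64H(3/4)^2$.

There are finitely many of these inequalities. For small $\delta>0$, all these pieces therefore remain strictly below $F_w$ at every $p_{wr}$. Since $w$ does not cover its own target, (a) follows. In (b), the only other possible piece is $V_{w,r'}$ with $r'=\pi(w',w)\ge1$. By (20), its value at $p_{wr}$ is
$$F_w(p_{wr})-(r-r')\delta\|a_w\|^2.$$
This proves (b).

For (c), note that $W_w(p_w)=\Pi(p_w)+8H>7H$. Every other $W_{w'}$ is strictly smaller at $p_w$, because $\eta_{w'}\ne\eta_w$. At the same point, all the pieces $F$ are at most $5H$ and, for small $\delta$, all the pieces $V$ are at most $\Pi(p_w)+H$.

For (d), all the vectors $\xi_w$ and $\eta_w$ have norm at least $3/4$, because the cell $0$ was set aside. The pieces $V$ and $W$ are thus negative at the origin for small $\delta$, while $F_w(0)\le2H$. This proves the claim, and we fix $\delta$.

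Each $\tilde f_w(x)-\|x\|^2$ is a maximum of finitely many affine functions whose gradients have norm at most $CH$. Convolve it with an even, nonnegative $C^\infty$ kernel of integral one and small support. Add $\|x\|^2$ and call the result $f_w$. These functions form a model of size $H$.

As the support shrinks, $f_w$ converges uniformly to $\tilde f_w$. Near a point at which only one piece is active, $f_w$ eventually coincides with that piece. We can therefore choose the kernel so that all the strict inequalities in (a)–(d) persist, and the values and gradients specified by the active pieces in (a) and (b) are unchanged. By (c) and (d), every $p_w$ is bad and has the maximizer $w$.

Finally, consider any run with storage $N$ from $x_0=p_\varnothing$. We show by induction that $x_k=p_{w_k}$ for $k\le K$, where the words satisfy (18). Suppose that this holds up to some $k<K$, and write $w=w_k$. The set $Y_k$ consists of $w$ and some of its proper prefixes. By Lemma 2.5, none of them covers $u(w)$.

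Let $r=r_k$ be given by (18). By (a) and (b), the maximum of the stored functions at $p_{wr}$ is attained by $f_w$, whose gradient there is $-2r\delta a_w$. If $r=0$, this gradient vanishes. If $r\ge1$, then by (b) and (20) another stored function is active, with gradient $(1-2r\delta)a_w$. Since $2r\delta<1$, zero is a convex combination of active gradients in both cases. By strong convexity, $p_{wr}$ is the unique solution of the discrete problem. Hence $x_{k+1}=p_{w_{k+1}}$, which completes the induction. □

It remains to pass from models to problems with prescribed $\sigma$, $G$ and $\epsilon$.

**Theorem 2.2** *For every $n\ge2$ there are constants $c>0$ and $\kappa_n$ such that the following statements hold.*

(i) *If $\kappa\ge\kappa_n$ and $1\le N\le\infty$, there are a problem satisfying (2) and a starting point such that every run with storage $N$ satisfies*
$$\Phi(x_k)-\Phi_*>\epsilon\qquad\text{for all }k\le c\big(\kappa^\gamma+\kappa N^{1-1/\gamma}\big).$$

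(ii) *If $\min\{\kappa,L/\sigma\}\ge\kappa_n$, there are a problem satisfying (2) and $\|\nabla_x^2f\|\le L$, and a starting point, such that every run with any storage satisfies*
$$\Phi(x_k)-\Phi_*>\epsilon\qquad\text{for all }k\le c\min\{\kappa,L/\sigma\}^\gamma.$$

*In both cases $X$ is a regular simplex, $Y=[0,1]$, $f$ is $C^\infty$ in $(x,y)$, and the maximizer at each of these iterates is unique.*

*Proof* Take a model of size $H$. Assign distinct points $y^w\in[0,1]$ to its indices, and put

$$q_w(y)=\prod_{w'\ne w}(y-y^{w'})^2,\qquad\chi_w(y)=\frac{q_w(y)}{\sum_{w'}q_{w'}(y)}.$$

The $\chi_w$ are smooth, nonnegative and sum to one. Moreover, $\chi_w(y)=1$ exactly when $y=y^w$. With $b=(\sigma H/(2\epsilon))^{1/2}$, define

$$f(x,y)=\frac\epsilon H\sum_w\chi_w(y)f_w(bx),\qquad X=b^{-1}X_H.$$

This function is $\sigma$-strongly convex in $x$, and $\|\nabla_xf\|^2\le CH\sigma\epsilon$ on $X$. Thus (2) holds whenever $H\le c\kappa$. If $\|\nabla^2f_w\|\le CH$, then also $\|\nabla^2_xf\|\le CH\sigma$.

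The max function is $(\epsilon/H)\max_wf_w(bx)$. If $bx$ is bad for the model, with maximizer $w$, then $x$ has the unique maximizer $y^w$ and $\Phi(x)-\Phi_*>\epsilon$. As long as the iterates are bad, the runs for this problem are therefore the rescaled runs for the model.

Part (ii) follows from Lemma 2.4 with $R^2=c\min\{\kappa,L/\sigma\}$. For part (i), the same lemma with $R^2=c\kappa$ gives the lower bound $c\kappa^\gamma$.

There is a constant $C_2$ such that the model of Lemma 2.6 yields a problem satisfying (2) whenever $C_2SN^{1/\gamma}\le\kappa$. If $\kappa<C_2N^{1/\gamma}$, then $\kappa N^{1-1/\gamma}\le C\kappa^\gamma$, and (i) is already proved. Otherwise take $S=\lfloor\kappa/(C_2N^{1/\gamma})\rfloor\ge1$. Lemma 2.6 then gives the lower bound
$$SN\ge\frac{\kappa N^{1-1/\gamma}}{2C_2}.$$
Choosing the example with the larger of the two bounds proves (i). □

A regular simplex in $\mathbb R^n$ is isometric to a set $\{x\in\mathbb R^{n+1}\mid x\ge0,\ \sum_ix^i=\text{const}\}$. The examples therefore have constraints of the form considered in [1]. The two theorems together give the following conclusion.

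**Corollary 2.1** *Fix $n\ge2$ and let $\kappa\to\infty$. Consider the worst-case number of iterations of the exchange algorithm over the problems satisfying (2).*

(i) *If all maximizers are retained, this number is $\Theta(\kappa^\gamma)$.*

(ii) *For each fixed finite $N\ge n+2$, it is $\Theta(\kappa)$ under the best rule with storage $N$.*

(iii) *A rule with storage $N=N(\kappa)$ can attain $O(\kappa^\gamma)$ if and only if $N=\Omega(\kappa^\gamma)$.*

*Proof* Theorems 2.1 and 2.2(i) give the order (4), and parts (i) and (ii) are special cases. For (iii), observe that
$$\kappa N^{1-1/\gamma}=\kappa^\gamma(\kappa^\gamma/N)^{1/\gamma-1}$$
and that $1/\gamma-1>0$. □
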